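# Reputation and Policymaking with Multi-Issue Lobbying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a politician's reputation concern still discipline a lobbyist when she is judged on many decisions at once? I extend the model of Li (2025) to $n$ issues, each of which favors the lobbyist independently with a common unknown probability, the *merit*, whose mean is below one half. The lobbyist's preference and all decision consequences are public, and any mistake reveals low ability. If merit lies in a compact subset of $(0,1/2)$ and $n$ is large, every positive level of reputation concern helps the lobbyist and harms the public, reversing the one-issue result. For a general merit distribution and a fixed concern, the lobbyist converts the low-ability politician's entire reputational payoff into wrong decisions as $n\to\infty$. This loss survives in the limit if and only if the highest merit exceeds twice the lowest. If merit can be arbitrarily close to one, the limiting share of decisions in which she sides with the lobbyist tends to one as her concern grows.

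> *"Glass, China, and Reputation, are easily crack'd, and never well mended."*
> Benjamin Franklin, 1750

## 1 Introduction

Legislators are judged on their records, and a lobbyist who briefs them often has a stake in many items on the record. Li (2025) shows that, for a single decision, the wish to look competent protects the public from a lobbyist whose bias is known. Defying him signals ability, so he must supply better evidence to get his way. This article asks two questions. Does the protection extend from one decision to a record of many? If it does not, how much does the public lose?

I keep Li's baseline model and change the number of issues. The lobbyist (he) wants every proposal on an agenda to be adopted and privately commits to an experiment. A high-ability politician (she) knows which proposals are good, while a low-ability politician depends on the lobbyist. Given the agenda's unknown merit $m$, each proposal is good independently with probability $m$. The mean of $m$ is below $1/2$. The public sees every action and its consequence, and attributes any mistake to low ability.

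There are three main results. First, suppose that merit lies in a compact subset of $(0,1/2)$, as it does when issues are independent. With enough issues, a reputation concern of any strength leaves the lobbyist better off and the public worse off than no concern. This holds in every equilibrium.

Second, fix any merit distribution and any strength of concern, and let the number of issues grow. Limits of equilibria solve a matching problem on the unit square. The lobbyist's gain and the low-ability politician's loss of accuracy both equal her expected reputational payoff.

Third, this limiting loss is positive exactly when the highest possible merit exceeds twice the lowest. I compute its limit under strong concerns. If merit can be arbitrarily close to one, that limit is complete capture: the low-ability politician adopts almost every proposal, although most proposals are bad on average.

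The intuition lies in her outside option. With one issue, she can reject the proposal and will probably look flawless without any help. With many issues, she has almost no chance of being flawless unaided, and the lobbyist becomes her only source of reputation. He tells her the whole truth when the truth favors him, and makes similar-looking recommendations when it does not. She follows advice that she expects to be mostly wrong about the recommended proposals, because it has some chance of being entirely right.

Disclosing the lobbyist's preference is therefore not enough to make reputation concerns beneficial. Two other measures help. Hiding decision consequences restores a benefit in at least one equilibrium, for any number of issues. Requiring a separate experiment on each issue removes the limiting loss for any fixed concern.

Section 2 sets up the model, and Section 3 gives the reversal. Section 4 characterizes the limit, and Section 5 measures the loss. Section 6 discusses the two measures, and Section 7 concludes. Appendix A contains the proofs.

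**Literature Review.** The closest work is Li (2025), whose baseline model with a lobbyist biased against the prior is the case $n=1$. In that article, reputation concerns can be harmful if the lobbyist's preference is hidden or his experiments are restricted. Neither feature is present in my baseline model. Salas (2019) studies the persuasion of a career-concerned politician who does not know her ability. In Levy (2004), Prat (2005), and Fox and Van Weelden (2012), reputation distorts the use of information that no sender designs.

Without reputation concerns, the game is a Bayesian persuasion problem (Kamenica and Gentzkow, 2011) on a string of bits. Yachbes and Tardos (2026) study the receiver's utility in that problem. Le Treust and Tomala (2019) characterize persuasion over many independent problems when communication is limited. Payoffs in both articles add across issues, whereas reputation here depends on the whole record. In Chakraborty and Harbaugh (2007) and Jackson and Sonnenschein (2007), linking decisions eases an incentive problem. Here the biased party uses the link against the public.

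The limit problem has the transport form studied by Kolotilin, Corrao, and Wolitzky (2025), with the addition of a prize for exact truth that is determined in equilibrium. The idea that lobbyists gain influence by helping legislators do their jobs is due to Hall and Deardorff (2006).

## 2 Baseline Model

There are $n$ issues. Each is in state $A$ or $B$ and calls for action $a$ or $b$, respectively. The merit $m$ is drawn from a distribution $F$ on the open interval $(0,1)$, with mean $\mu<1/2$. Let $\underline m$ and $\overline m$ be the endpoints of its support in $[0,1]$. Given $m$, each issue is in state $A$ independently with probability $m$. A degenerate $F$ gives independent issues.

The state $\omega\subseteq\{1,\dots,n\}$ is the set of issues in state $A$. Its prior is $p(\omega)=\int p_m(\omega)\,dF(m)>0$, where $p_m(\omega)=m^{|\omega|}(1-m)^{n-|\omega|}$. The politician's *record* $x$ is the set of issues on which she takes $a$. Let $d(x,\omega)=|x\triangle\omega|/n$ be her share of mistakes.

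The lobbyist commits to an experiment about $\omega$. Nobody observes $m$, but an experiment can draw $m$ from its conditional distribution given $\omega$, so I allow experiments to depend on it. The politician sees the experiment and its result, and then chooses $x$. With probability $\tau\in(0,1)$ she is high-ability and also sees $\omega$. Her ability is private. The lobbyist is publicly known to have utility $|x|/n$. Her utility is
$$1-d(x,\omega)+\theta\,\tau(x,\omega),$$
where $\theta\ge0$ measures her reputation concern and $\tau(x,\omega)$ is the public's belief that she is high-ability. The public sees $x$ and $\omega$, but neither the experiment nor its result.

The solution concept is Perfect Bayesian Equilibrium, with Li's two conventions. The high-ability politician always chooses $x=\omega$. A mistake, on or off the equilibrium path, gives reputation zero.

An *outcome* is a joint distribution $P(\omega,x)$ of the state and the low-ability politician's record, with first marginal $p$. By Bayes' rule, a flawless record $x$ earns the reputation
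$$r_x=R(z_x)\in[\tau,1],\qquad\text{where } z_x=\frac{P(x,x)}{p(x)}\ \text{ and }\ R(z)=\frac{\tau}{\tau+(1-\tau)z}.\tag{1}$$
An outcome is *obedient* given $r$ if, for all records $x\ne y$,
$$\sum_\omega P(\omega,x)\,[d(y,\omega)-d(x,\omega)]+\theta\,[r_xP(x,x)-r_yP(y,x)]\ge0.\tag{2}$$

Conditional on low ability, let $V=\mathbf E|x|/n$ be the lobbyist's payoff, $W=1-\mathbf E\,d(x,\omega)$ the politician's accuracy, and $\bar r=\sum_xr_xP(x,x)$ her expected reputation. The public's welfare is $\tau+(1-\tau)W$. Because $d(x,\omega)\ge(|x|-|\omega|)/n$,
$$W\le1+\mu-V.\tag{3}$$

## 3 Basic Results

This section characterizes equilibrium and compares it with the case of no reputation concern.

For a finite measure $\nu$ on $(0,1)$ with mean at most $1/2$, write $\nu=\nu^-+\nu^+$. Here $\nu^+$ is the largest upper tail of $\nu$ with $\int(2m-1)\,d\nu^+\ge0$. It may be zero, and it may split an atom. By maximality, $\int(2m-1)\,d\nu^+=0$ and $\nu^-$ is concentrated on $(0,1/2]$.

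**Lemma 1.**

*(i) An equilibrium exists. An outcome is an equilibrium outcome if and only if it maximizes $V$ subject to (2), with $r$ held fixed at the values that this outcome generates in (1).*

*(ii) If $\theta=0$, then $V=2\mu$ and $W=1-\mu$ in every equilibrium.*

The benchmark payoffs do not depend on $n$. To see why the effect of reputation does, note that the politician can always reject everything. Hence
$$W\ge1-\mu+\theta\,[p(\emptyset)r_\emptyset-\bar r].\tag{4}$$
When $n=1$ and $\theta>0$, Li's equilibrium satisfies (4) with equality, and the bracket is positive. This gives $W>1-\mu$ and $V<2\mu$. As $n$ grows, however, $p(\emptyset)$ vanishes.

A simple experiment shows how the lobbyist can exploit this. Take a nonempty set $G$ of records that he likes. If $\omega\in G$, he recommends $\omega$. Otherwise he recommends an independent draw from $p(\cdot\mid G)$. Each recommendation is then flawless with probability $p(G)$, and any other record is flawless with probability at most $\max_\omega p(\omega)$. The politician obeys whenever
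$$\theta\,[\tau p(G)-\max_\omega p(\omega)]\ge1.$$
This example needs a strong concern. The next result holds for a concern of any strength.

**Proposition 1.** *Suppose $0<\underline m\le\overline m<1/2$. There is a number $\bar n$, depending only on $\underline m$, $\overline m$, and $\tau$, such that for all $n\ge\bar n$ and all $\theta>0$, every equilibrium has $V>2\mu$ and $W<1-\mu$.*

In the proof, the lobbyist pads the good proposals with randomly chosen bad ones until there are about $2mn$ in total. Each recommended proposal is good with probability $1/2$, as in the benchmark. But there are so many ways to pad that the likeliest single explanation of the recommendation is that nothing was added. Reputation then gives the politician a strict reason to obey, and the lobbyist can ask for more.

## 4 Long Records

This section fixes $F$, $\tau$, and $\theta>0$, and lets $n\to\infty$. The share of issues in state $A$ is then close to $m$. Call $s=|x|/n$ the *level* of a recommendation.

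Relative to rejecting everything, following a recommendation at level $s$ costs the politician at least
$$c(m,s)=s-2\min\{m,s\}$$
in accuracy, with equality if $x$ and $\omega$ are nested. A flawless recommendation instead brings her $s$ in accuracy and a reputational prize.

A *plan* is a pair $(z,\gamma)$. The measurable function $z(m)\in[0,1]$ is the probability of telling the whole truth at merit $m$. The measure $\gamma$ on $[0,1]^2$ has first marginal $(1-z)F$ and assigns the remaining mass to levels. The *value* of the plan is $\int s\,d\gamma+\int mz(m)\,dF(m)$. Given a bounded measurable prize $\kappa(\cdot)\ge0$, the plan is *feasible* if
$$\int_{\{s\in E\}}c(m,s)\,d\gamma\le\int_E[s+\kappa(s)]\,z(s)\,dF(s)\quad\text{for every Borel }E\subseteq[0,1].\tag{5}$$
It is *optimal* if it has the highest value among feasible plans.

**Lemma 2.** *If a plan is optimal given $\kappa$, then (5) holds with equality for every $E$, and $s\ge m$ holds $\gamma$-almost everywhere. Its value is $2\mu+\int\kappa z\,dF$.*

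The prize is endogenous, because a flawless record is less impressive when the lobbyist often supplies it. Call $(z,\gamma)$ an *equilibrium plan* if it is optimal given the fixed prize $\kappa(s)=\theta R(z(s))$. Define its *loss* as
$$\mathcal L=\theta\int zR(z)\,dF.$$

**Proposition 2.** *Fix $F$, $\tau$, and $\theta>0$. Every sequence of equilibria with $n\to\infty$ has a subsequence along which*
$$V_n\to2\mu+\mathcal L,\qquad W_n\to1-\mu-\mathcal L,\qquad\theta\bar r_n\to\mathcal L,$$
*where $\mathcal L$ is the loss of an equilibrium plan.*

The low-ability politician's total payoff therefore tends to $1-\mu$, which she could obtain with no reputation at all. She pays for each unit of reputational payoff with a unit of wrong decisions in the lobbyist's favor, and the public loses $(1-\tau)\mathcal L$. The proposition covers all equilibria, including those that treat issues asymmetrically.

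## 5 Size of the Welfare Loss

The results of this section hold for every equilibrium plan. By Proposition 2, they apply to every limit point of equilibrium payoffs.

**Proposition 3.**

*(i) For each $\theta>0$, $\mathcal L>0$ if and only if $\overline m>2\underline m$.*

*(ii) For each $\theta>0$,*
$$\mathcal L\le\mathcal L_\infty:=\int\max\{\overline m-2m,\,0\}\,dF^-(m).$$
*Moreover, $\mathcal L\to\mathcal L_\infty$ as $\theta\to\infty$, uniformly over equilibrium plans.*

The factor of two comes from comparing the lobbyist's two methods. Ordinary persuasion gets a weak agenda adopted at level $2m$. Imitating a flawless record gets it adopted at a level of at most $\overline m$. Imitation is useful when it beats persuasion for some agenda. With independent issues it does not, so the harm in Proposition 1 vanishes as $n\to\infty$ for fixed $\theta$.

In the following case, the loss can be computed for every $\theta$.

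**Corollary 1.** *Suppose that $m=h$ with probability $\alpha\in(0,1)$ and $m=l$ otherwise, where $0<2l<h\le1/2$. Let $z^*$ be the largest $z\in[0,1]$ such that*
$$\alpha z\,[h+\theta R(z)]\le(1-\alpha)(h-2l).\tag{6}$$
*Then $\mathcal L=\theta\alpha z^*R(z^*)$, which is strictly increasing in $\theta$.*

For example, let $h=0.5$, $l=0.05$, $\alpha=0.2$, and $\tau=0.5$. Raising $\theta$ from $0$ to $2$ raises the lobbyist's limiting payoff from $0.28$ to $0.48$. It lowers the low-ability politician's limiting accuracy from $0.86$ to $0.66$. With one issue, the same change raises her accuracy.

The next result concerns agendas that may be almost entirely good.

**Proposition 4.** *Suppose $\overline m=1$, and write $V=2\mu+\mathcal L$ and $W=1-\mu-\mathcal L$ for the limiting payoffs. As $\theta\to\infty$, $V\to1$ and $W\to\mu$. If, in addition, $F$ has a continuous density $f$ on $[0,1]$ with $f(1)>0$, then*
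$$\theta(1-V)=\theta(W-\mu)\ \longrightarrow\ \frac{1}{\tau f(1)}\int(1-2m)F(m)\,dF^-(m).$$

Thus even a small chance that nearly the whole agenda is good allows the lobbyist to capture a low-ability politician who has a long record and cares enough about her reputation.

## 6 Discussion

The harm relies on two things: the public can recognize a flawless record, and the lobbyist can coordinate his evidence across issues. This section removes each in turn.

**Nontransparency of Decision Consequences.** Suppose that the public sees $x$ but not $\omega$. An equilibrium must still make it optimal for the high-ability politician to choose $x=\omega$.

**Proposition 5.** *Suppose that consequences are hidden. For every $n$, $F$, $\tau$, and $\theta>0$, there is an equilibrium with $W>1-\mu$ and $V<2\mu$. These inequalities also hold in every equilibrium in which the low-ability politician breaks ties in the lobbyist's favor.*

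With one issue and a known preference, Li finds that revealing consequences reduces the benefit of reputation concerns. With many issues, it can turn the benefit into a loss.

**Separate Experiments.** Call an experiment *separate* if it produces one signal per issue, the distribution of each signal depends only on that issue's state, and the signals are independent given $\omega$.

**Proposition 6.** *Suppose that consequences are public, and fix $F$ and $\theta$. There are numbers $\varepsilon_n\to0$ such that $W\ge1-\mu-\varepsilon_n$ for every separate experiment, all reputations $r_x\in[\tau,1]$, and every best response of the politician.*

A separate experiment offers a real chance of a flawless record only if it reveals almost everything.

## 7 Conclusion

A reputation concern disciplines a lobbyist when the politician can look competent without him. A long record with public consequences takes this option away. In the limit, the lobbyist supplies her reputation and collects its full value in policy.

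The analysis retains Li's assumptions that the high-ability politician never errs, that consequences are observed exactly, and that any mistake is attributed to low ability. These assumptions are more demanding for a long record, and the results do not cover their relaxation. I also do not show that the limiting loss is unique or monotone in $\theta$ for a general merit distribution.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(i) The public does not see the experiment, so a deviation by the lobbyist leaves $r$ unchanged. Any experiment followed by a best response gives an obedient outcome. Full disclosure satisfies (2) strictly, and so does any mixture of an obedient outcome with a positive weight on full disclosure. The lobbyist can therefore approach the constrained maximum however ties are broken, and must attain it in equilibrium. Conversely, a maximizer that generates $r$ is an equilibrium outcome when the politician obeys it. The choice $x=\omega$ is optimal for the high-ability politician.

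Strict feasibility makes the set of obedient outcomes continuous in $r\in[\tau,1]^{2^n}$. Map each outcome to the maximizers given its reputations (1). By Berge's theorem, this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

(ii) Inequalities (3) and (4) give $W\ge1-\mu$ and $V\le2\mu$. Consider the following experiment. On $F^+$, recommend $a$ everywhere. On $F^-$, recommend $a$ on every $A$ issue, and independently with probability $m/(1-m)$ on each $B$ issue. Each recommended $a$ is right with conditional probability $1/2$, and each recommended $b$ is surely right. The experiment is obedient and gives $V=2\mu$. Then (3) gives $W=1-\mu$. ∎

### A.2 Proof of Proposition 1

Consider experiments that draw a size $\ell\ge|\omega|$, depending only on $|\omega|$, and recommend a uniformly random superset of $\omega$ of that size. Let $M(j,\ell)$ be the joint probability that $|\omega|=j$ and $|x|=\ell$. Then $P(\omega,x)=M(j,\ell)/[\binom n\ell\binom\ell j]$ for $\omega\subseteq x$.

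It suffices to find $M$ that uses size $n$ and satisfies, at every size $\ell$ that it uses,
$$S_\ell:=\sum_jM(j,\ell)(2j-\ell)=0\qquad\text{and}\qquad M(j,\ell)\Big/\binom\ell j<\tau M(\ell,\ell)\ \text{ for all }j<\ell.\tag{7}$$
The first condition makes each recommended $a$ right with conditional probability $1/2$. So obeying maximizes accuracy, and $V=2\mu$. The second gives $r_xP(x,x)>r_yP(y,x)$ for any reputations in $[\tau,1]$. Hence (2) is strict at every recommended record, for every $\theta>0$. The lobbyist can then put a small weight on recommending $a$ everywhere regardless of the state. Lemma 1 gives $V>2\mu$ in equilibrium, and (3) gives $W<1-\mu$.

Conditions (7) are preserved by integration over $m$, so I construct $M$ for the prior $p_m$. All estimates below are uniform in $m\in[\underline m,\overline m]$. By Stirling's formula,
$$b_j:=\binom njm^j(1-m)^{n-j}=e^{-nD(j/n)+O(\log n)},\qquad D(s)=s\log\frac sm+(1-s)\log\frac{1-s}{1-m}.$$
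Set $k=\lfloor2mn\rfloor-1$, $i=\lfloor k/2\rfloor$, and $J=\{j:k/2<j\le mn+n^{2/3}\}$. For large $n$, each $j\in J$ has $i<j<k<2j\le n$. For $\lambda\in[0,1]$, let
$$M(\ell,\ell)=b_\ell\ \text{ and }\ M(i,\ell)=\frac{\ell b_\ell}{\ell-2i}\ \text{ for }\ell>k,\qquad M(j,2j)=\lambda b_j\ \text{ for }j\in J.$$
Assign all remaining mass to size $k$. This is possible because $\sum_{\ell>k}M(i,\ell)\le n\sum_{\ell>k}b_\ell$ is exponentially small, while $b_i=e^{-o(n)}$.

By construction, $S_\ell=0$ for $\ell>k$. Also,
$$S_k=2mn-k+o(1)-\lambda\sum_{j\in J}b_j(2j-k).$$
Here $2mn-k\in[1,2)$, and the last sum tends to infinity by the central limit theorem. So a unique $\lambda\in(0,1)$ gives $S_k=0$.

It remains to check the inequalities in (7). For $\ell>k$, only two values of $j$ matter. If $j=i$, the left side is at most $nb_\ell/\binom ki=o(b_\ell)$. If $j=\ell/2\in J$, it is at most $1/\binom{2j}j=e^{-2mn\log2+o(n)}$. This is also $o(b_\ell)$, because $b_\ell=e^{-nD(2m)+o(n)}$ and
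$$D(2m)=2m\log2+(1-2m)\log\frac{1-2m}{1-m}<2m\log2.$$

For $\ell=k$, the left side is at most $g_j:=b_j/\binom kj$, and $M(k,k)=g_k$. The ratio
$$\frac{g_{j+1}}{g_j}=\frac{m(n-j)}{(1-m)(k-j)}$$
increases in $j$. Hence $\max_{j<k}g_j=\max\{g_0,g_{k-1}\}$, and $g_{k-1}/g_k=O(1/n)$. Finally, $g_0/g_k\to0$ because $D(0)>D(2m)$. To verify this last inequality, note that $t\mapsto D(m-t)-D(m+t)$ vanishes at zero together with its derivative. It is strictly convex on $(0,m)$, since $D''(s)=1/[s(1-s)]$ and $m<1/2$.

Thus (7) holds for all $n$ above a threshold that does not depend on $\theta$. ∎

### A.3 Proof of Lemma 2

For a finite measure $\nu$ of merits, define the *benchmark assignment* as follows. If its mean exceeds $1/2$, send all of $\nu$ to level $1$. Otherwise send $\nu^+$ to level $1$, and send each $m$ under $\nu^-$ to level $2m$. The cost on every set of levels is nonpositive, and the value is $\min\{\int d\nu,\,2\int m\,d\nu\}$.

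Take an optimal plan. Let $\Lambda$ be its distribution of levels, counting truthful mass at level $m$. Let $S$ be the right side of (5) minus the left side. It is a nonnegative measure with a bounded density with respect to $\Lambda$, and $S(\{0\})=0$.

Suppose $S(\{1\})>0$. Mixing the plan with a small weight on sending everything to level $1$ preserves feasibility. It raises the value unless $\Lambda$ is concentrated at $1$, which is infeasible because $\mu<1/2$. So $S(\{1\})=0$.

Suppose $S((0,1))>0$. Then the density of $S$ is at least some $\eta>0$ on a set $E\subset(0,1)$ with $\Lambda(E)>0$. If $\int_Ez\,dF>0$, reassign a small fraction of the truthful mass in $E$ to level $\min\{2m,1\}$, where its cost is nonpositive. Otherwise raise each level $s\in E$ to $\min\{s+\eta,1\}$. The mean cost of the moved mass stays nonpositive at each level, because $c$ is 1-Lipschitz in $s$. Either change is feasible and raises the value. Hence $S=0$.

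Next suppose $\gamma(m>s)>0$. Since (5) binds, the mean cost under $\gamma$ is nonnegative at almost every level. Mass with $m>s$ has cost $-s$. At each level, take all this mass, together with the fraction of the remaining mass that brings the total cost to zero. The resulting measure $\gamma'\le\gamma$ can be removed without affecting (5), and
$$\int s\,d\gamma'=2\int\min\{m,s\}\,d\gamma'<\min\Big\{\int d\gamma',\ 2\int m\,d\gamma'\Big\}.$$
Replacing $\gamma'$ by the benchmark assignment of its first marginal raises the value, a contradiction.

Therefore $\int(s-2m)\,d\gamma=\int(m+\kappa)z\,dF$. Together with $\int m\,d\gamma=\int m(1-z)\,dF$, this gives the stated value. ∎

### A.4 Proof of Proposition 2

**STEP 1: Along a subsequence, $V_n$ tends to the value of a feasible plan.**

Let $z_n(m)=\sum_xp_m(x)z_x$. Let $\gamma_n$ be the equilibrium distribution of $(|\omega|/n,|x|/n)$, restricted to the event $x\ne\omega$. Pass to a subsequence along which $z_n\to z$ weakly in $L^2(F)$ and $\gamma_n\to\gamma$ weakly. Since $|\omega|/n-m\to0$ in probability, $(z,\gamma)$ is a plan with value $\lim V_n$. Put $\kappa=\theta R(z)$.

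The function $R$ is convex, so $r_x\ge R(z(m))+R'(z(m))(z_x-z(m))$. For every bounded measurable $\phi\ge0$, weak convergence then gives
$$\liminf_n\int\phi(m)\sum_xp_m(x)\,\theta r_x\,dF\ge\int\phi\kappa\,dF.\tag{8}$$
By the identity $(1-\tau)zR(z)=\tau[1-R(z)]$, it follows that
$$\limsup_n\int\phi(m)\sum_xp_m(x)\,\theta z_xr_x\,dF\le\int\phi\kappa z\,dF.\tag{9}$$

Taking $y=\emptyset$ in (2) yields
$$\sum_{\omega\ne x}P(\omega,x)\,c\Big(\frac{|\omega|}n,\frac{|x|}n\Big)\le\Big(\frac{|x|}n+\theta r_x\Big)P(x,x),$$
which holds trivially for $x=\emptyset$. Multiply by $\phi(|x|/n)$ for a continuous $\phi\ge0$, sum over $x$, and pass to the limit using (9). This proves (5) with prize $\kappa$.

Steps 2 and 3 show that $\lim V_n$ is at least the value of any plan $(\zeta,\gamma')$ that is feasible given $\kappa$.

**STEP 2: The alternative plan can be given slack.**

Fix $\varepsilon\in(0,1)$. I claim that there are $\eta>0$ and a measure $\gamma''$, with first marginal at most $(1-\zeta)F$, such that $\int s\,d\gamma''\ge\int s\,d\gamma'-2\varepsilon$ and
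$$\int_{\{s\in E\}}[c(m,s)+2\eta]\,d\gamma''\le\int_E(s+\kappa)\zeta\,dF\quad\text{for all Borel }E.\tag{10}$$

Disintegrate $\gamma'$ by level, and discard level $0$. Where the mean cost is positive, discard a fraction $\varepsilon$ of the mass. Where it is nonpositive, lower the level from $s$ to $(1-\varepsilon)s$. The mean cost of that mass becomes strictly negative. Indeed, $c(m,s)/s$ strictly falls if $0<m<s$, and stays at $-1$ if $m\ge s$.

Almost every retained level now has a positive margin per unit of mass. Discard those whose margin is below $2\eta$. For small $\eta$, they carry mass at most $\varepsilon$. This proves the claim.

**STEP 3: The lobbyist can approximate the alternative plan.**

I use the following result of Marton (1996). If $q$ is a product distribution on $\{0,1\}^n$ and $q'$ is any distribution, there is a coupling of the two with $\mathbf E\,d\le\sqrt{\mathrm{KL}(q'\|q)/(2n)}$, where $\mathrm{KL}$ is relative entropy.

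Partition $[0,1]$ into intervals of length at most $\delta\le\eta$. For an interval $I$ with right endpoint $u>0$, let $t$ be the restriction of $\zeta F$ to $I$, with mass $T$. Let $\nu(dm)=\gamma''(dm\times I)$, with mass $L$. Over all intervals, these measures sum to at most $F$. The lobbyist can therefore use them as the branches of an experiment, and disclose $\omega$ on the remainder. If $L=0$, he also discloses $\omega$ in branch $t$, earning at least $T(u-\delta)$. Assume $L>0$ from now on.

In both branches belonging to $I$, he sends a signal $(I,x)$. In branch $t$, he sets $x=\omega$, so $x$ has mass $T_n(x)=\int p_s(x)\,dt(s)$.

In branch $\nu$, he first draws $x'$ uniformly among the sets of size $\lceil un\rceil$ that contain or are contained in $\omega$. Within this branch, $x'$ is uniform among sets of that size and independent of $|\omega|$. He then garbles $x'$ into a record $x$ with distribution
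$$w(x)=\frac{(u+\theta r_x)T_n(x)}{K_n},\qquad K_n=\sum_x(u+\theta r_x)T_n(x).$$
If $T=0$, then $K_n=0$; he sets $x=x'$, and $w$ denotes its distribution.

The garbling can be chosen so that $\mathbf E\,d(x,x')\le\delta+o(1)$. To see this, note that $w$ is a mixture, over $s\in I$, of distributions bounded by $p_s/\tau$. Marton's result couples each of them to $p_s$ at expected distance at most $\sqrt{\log(1/\tau)/(2n)}$. A nested coupling joins $p_s$ to $x'$ at expected distance at most $\delta+o(1)$.

Given $x'$, each issue in $x'$ is in state $A$ with the same probability $q_n$, and each other issue with probability at most $q_n$. Thus, for every record $y$,
$$\mathbf E[d(x',\omega)-d(y,\omega)\mid x']\le(1-2q_n)\frac{|x'|-|y|}n.\tag{11}$$
Moreover, $Lu(1-2q_n)\to\int c(m,u)\,d\nu$. By (8), (10), and the Lipschitz property of $c$,
$$\liminf_n\,[K_n-Lu(1-2q_n)]\ge\eta L.\tag{12}$$

Let $y(x)$ be any best response to $(I,x)$. Define the shortfall
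$$e(x)=\min\Big\{u,\ \max\Big\{0,\frac{|x|-|y(x)|}n\Big\}\Big\},\qquad\bar e=\sum_xw(x)e(x).$$
Compare choosing $y(x)$ with choosing $x$, summing over the signals with $e(x)>0$.

In branch $t$, the politician loses $d(x,y(x))+\theta r_x\ge(u+\theta r_x)e(x)/u$ at each such signal. Her total loss is at least $K_n\bar e/u$.

In branch $\nu$, the quantity $(|x'|-|y(x)|)/n$ is within $d(x,x')+1/n$ of $e(x)$ at these signals. By (11) and the triangle inequality, her gain in accuracy is at most $L[(1-2q_n)\bar e+2\delta+o(1)]$. Since $y(x)$ is independent of $|\omega|$ in this branch, her reputational gain is at most $\theta\max_jp(|\omega|=j)$. This tends to zero by dominated convergence, because $F$ is concentrated on $(0,1)$.

Her gain must be at least her loss. With (12), this gives $\bar e\le2\delta/\eta+o(1)$. If $T>0$, then $T_n(x)/T\le w(x)/\tau$, so the mean shortfall in branch $t$ is at most $\bar e/\tau$. Because $|y(x)|/n\ge\min\{|x|/n,u\}-e(x)$, the two branches earn the lobbyist at least
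$$(L+T)\Big(u-\delta-\frac{2\delta}{\tau\eta}\Big)-o(1).$$
Sum over intervals, and let $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. It follows that $\lim V_n$ is at least the value of $(\zeta,\gamma')$. Hence $(z,\gamma)$ is an equilibrium plan.

**STEP 4: The three limits hold.**

Lemma 2 gives $V_n\to2\mu+\mathcal L$. By (3), $\limsup W_n\le1-\mu-\mathcal L$. By (9), $\limsup\theta\bar r_n\le\mathcal L$. By (4), $W_n+\theta\bar r_n\ge1-\mu$. These inequalities force the other two limits. ∎

### A.5 Proof of Proposition 3

The prize in an equilibrium plan is at least $\theta\tau$. Therefore $2\mu+\mathcal L$ is at least the value of any plan that is feasible given the constant prize $\theta\tau$.

(i) Suppose $\overline m\le2\underline m$. Then $c(m,s)\le0$ whenever $m\ge\underline m$ and $s\le\overline m$. Equality in (5) for $E=[0,\overline m]$ implies $z=0$ almost everywhere, so $\mathcal L=0$.

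Suppose $\overline m>2\underline m$, and choose $s_0\in(2\underline m,\overline m)$. Let $F_H=F(\cdot\mid m>s_0)$ and $F_L=F(\cdot\mid m<s_0/2)$, and let $l$ be the mean of $F_L$. Use the truthful mass $\varepsilon F_H$ and the assignment
$$\varepsilon\,\frac{s+\theta\tau}{s-2l}\,F_L(dm)\,F_H(ds).$$
For small $\varepsilon>0$, the unused part of $F$ is nonnegative and has mean below $1/2$. Give it the benchmark assignment. The plan satisfies (5) with equality given the prize $\theta\tau$, and its value is $2\mu+\varepsilon\theta\tau$. So $\mathcal L>0$.

(ii) Levels above $\overline m$ carry no truthful mass, so $\int_{\{s>\overline m\}}(2m-s)\,d\gamma\ge0$. Adding $\lambda\in[0,1]$ times this integral to the value gives
$$2\mu+\mathcal L\le\int\max\{\overline m,\ 1-\lambda+2\lambda m\}\,dF.$$
Let $m_0$ be the top of the support of $F^-$. If $2m_0\ge\overline m$, take $\lambda=1$. The bound is $2\mu+\mathcal L_\infty$, because $2m\ge\overline m$ under $F^+$. Otherwise take $\lambda=(1-\overline m)/(1-2m_0)$. The two terms of the maximum agree at $m_0$, so the bound is $\overline m\int dF^-+\int dF^+=2\mu+\mathcal L_\infty$.

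For the limit, fix $\delta\in(0,1)$ and set $z\equiv\delta$. Give $(1-\delta)F$ the benchmark assignment, with one change: merits under $F^-$ with $2m<\overline m$ go to a level drawn from $F(\cdot\mid m>\overline m-\delta)$. Since $c\le1$, the plan is feasible once $\theta\tau\delta\,F(m>\overline m-\delta)\ge1$. Its value is at least $(1-\delta)(2\mu+\mathcal L_\infty-\delta)$, and $\delta$ is arbitrary. ∎

### A.6 Proof of Corollary 1

Equality in (5) at level $l$ gives $z(l)=0$. The cost at level $h$ is at most $(1-\alpha)(h-2l)$, so $z=z(h)$ satisfies (6).

Suppose that $z<1$ and (6) is strict. Hold $\kappa=\theta R(z)$ fixed, and raise $z$ slightly to $z'$. Send mass $\alpha z'(h+\kappa)/(h-2l)$ of merit $l$ to level $h$. Send all other nontruthful mass to level $2m$. This plan is feasible and has the higher value $2\mu+\kappa\alpha z'$, a contradiction. Since the left side of (6) strictly increases in $z$, it follows that $z=z^*$.

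While $z^*=1$, the loss is $\theta\alpha\tau$. Once (6) binds, the loss is $(1-\alpha)(h-2l)-\alpha hz^*$, and $z^*$ strictly decreases in $\theta$. The loss is continuous and strictly increasing across both ranges. ∎

### A.7 Proof of Proposition 4

If $\overline m=1$, then $\mathcal L_\infty=\int(1-2m)\,dF^-=1-2\mu$. The first claim follows from Proposition 3.

For the rate, let $N(m)=\int_m^1(1-2m')\,dF(m')$. On $[0,m_0]$, this function is nonincreasing and equals $\int_m^1(1-2m')\,dF^-(m')$. By Fubini's theorem, the integral in the proposition is $C=\int N\,dF^-$.

Let $(m,s)$ be distributed according to an equilibrium plan, with $s=m$ on truthful mass. Lemma 2 and $zR(z)\le\tau$ give $\mathbf E[(s-2m)\mathbf 1_{s\in E}]\le\theta\tau F(E)$. For fixed $u>0$, the event $G=\{\theta(1-s)\le u\}$ therefore satisfies
$$\mathbf E[(1-2m)\mathbf 1_G]\le\tau f(1)u+o(1).$$
Choose $m_1$ with $F(m_1)=\mathbf P(G^c)$. The left side is at least $N(m_1)$, because an upper tail minimizes it among events of a given probability. Hence
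$$\liminf_{\theta\to\infty}\mathbf P(\theta(1-s)>u)\ge F^-\{m:N(m)>\tau f(1)u\}.$$
Integrating over $u$ and applying Fatou's lemma gives $\liminf\theta(1-V)\ge C/[\tau f(1)]$.

Conversely, fix $0<\xi<\tau f(1)$, and take $\theta$ large. Tell the truth on $[1-1/(\xi\theta),1]$, and let $\tilde F$ be the rest of $F$. Send $\tilde F^+$ to level $1$. Send each $m$ under $\tilde F^-$ to level $1-\tilde N(m)/(\xi\theta)$, where $\tilde N(m)=\int_m^1(1-2m')\,d\tilde F^-(m')\le1$.

The cost of such an $m$ is at most $1-2m$. The map $\tilde N$ carries the measure $(1-2m)\,d\tilde F^-$ to Lebesgue measure on $[0,\tilde N(0)]$. The cost is therefore bounded by a measure with density $\xi\theta\le\theta\tau f(s)$ on the truthful interval, and the plan is feasible. Its value is
$$1-\frac1{\xi\theta}\int\tilde N\,d\tilde F^--O(\theta^{-2}).$$
Both $\tilde F^-$ and $F^-$ are lower tails of $F$ within $[0,1/2]$, and their integrals of $1-2m$ differ by $O(1/\theta)$. As $F$ has no atom at $1/2$, $\tilde F^-\to F^-$ in total variation. Thus $\limsup\theta(1-V)\le C/\xi$. Let $\xi\uparrow\tau f(1)$. ∎

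### A.8 Proof of Proposition 5

With hidden consequences, an outcome $P$ gives record $x$ the reputation $\rho_x(P)=R(P_X(x)/p(x))$. Here $P_X$ is the distribution of records, and $R$ is defined on $[0,\infty)$ by the formula in (1).

First, any equilibrium with $r_\emptyset\ge\tau$ satisfies both inequalities. Since $zR(z)$ is strictly concave, the low-ability politician's expected reputation is at most $\tau$, with equality only if $P_X=p$. Equality is impossible. It would give $V=\mu$ and constant reputations, under which the lobbyist can approach $2\mu$. Comparing her payoff with that from $\emptyset$ now gives $W>1-\mu$, and (3) gives $V<2\mu$.

If ties favor the lobbyist, $\emptyset$ is chosen only in state $\emptyset$. Otherwise he would gain by replacing that recommendation with full disclosure, after which $x=\omega$ is optimal for her, as it is for the high-ability politician. Hence $r_\emptyset\ge\tau$.

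It remains to construct an equilibrium with $r_\emptyset\ge\tau$. As in Lipnowski, Ravid, and Shishkin (2024), deviations will be deterred by breaking ties against the lobbyist. For $r\in[0,1]^{2^n}$, let
$$\hat r_x=\max_y\{r_y-d(x,y)/\theta\},\qquad U=\{x:\hat r_x=r_x\}.$$
The triangle inequality has two consequences under the reputations $\hat r$. The choice $x=\omega$ is optimal in state $\omega$. Also, every $x$ is weakly dominated by a member of $U$, namely any $y$ that attains the maximum defining $\hat r_x$.

Let $\underline V(r)$ be the supremum of the lobbyist's payoff under $\hat r$ when ties are broken against him. Best responses have a closed graph, so his payoff from each experiment is lower semicontinuous in $r$. So is $\underline V$. Let $\Gamma(r)$ be the set of outcomes that are obedient under $\hat r$, give $V\ge\underline V(r)$, and satisfy:

- (a) $\rho_x(P)\ge\hat r_x$ for every $x\notin U$;
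- (b) $\rho_\emptyset(P)\ge\tau$ if $r_\emptyset<\tau$.

Each of these two conditions bounds $P_X$ from above and is imposed on an open set of $r$. Thus $\Gamma$ has convex values and a closed graph.

To see that $\Gamma(r)$ is nonempty, take the lobbyist's best obedient outcome among those that use only records in $U$. It gives at least $\underline V(r)$ and satisfies (a). It also satisfies (b), except possibly when $\emptyset\in U$ and $r_\emptyset<\tau$.

In that case, replace the recommendation $\emptyset$ with full disclosure. In a disclosed state $\omega\ne\emptyset$, recommend a best response in $U\setminus\{\emptyset\}$ if there is one. If there is none, recommend $\omega$. In this last event $\emptyset$ is also a best response, so $\hat r_\omega<r_\emptyset<\tau$. The lobbyist's payoff does not fall. Each record outside $U$, and also $\emptyset$, is now chosen only when correct, so its reputation $\rho$ is at least $\tau$. Unused records have reputation one. Hence (a) and (b) hold.

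By Kakutani's theorem, some $P$ belongs to $\Gamma(\rho(P))$. Put $r=\rho(P)$. Condition (a) forces $\hat r=r$, and (b) forces $r_\emptyset\ge\tau$. Let the lobbyist recommend according to $P$. Let the low-ability politician obey this experiment and break ties against him after any other. This is an equilibrium. ∎

### A.9 Proof of Proposition 6

Let $e_i(m)$ be the smallest probability of misjudging issue $i$ from its own signal under prior $m$. It is the integral of $\min\{mg_A,(1-m)g_B\}$, where $g_A$ and $g_B$ are the signal's densities in the two states. Hence $e_i(m)\ge\min\{m,1-m\}\,e_i(\mu)$.

Let $\hat x$ be the record that guesses each issue optimally from its own signal under prior $\mu$. Its expected share of mistakes is $e=\frac1n\sum_ie_i(\mu)\le\mu$. Even a politician who knew $m$ would be flawless with probability at most
$$\int\prod_i[1-e_i(m)]\,dF\le\int\exp(-ne\min\{m,1-m\})\,dF=:h_n(e).$$

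At a posterior $\beta$, let $x$ be her best response. Her loss of accuracy relative to $\hat x$ is at most $\theta\beta(x)$ by optimality. It is at most $d(x,\hat x)$ by the triangle inequality. Since $\beta(x)\,d(x,\hat x)\le\mathbf E_\beta\,d(\hat x,\omega)$, it is also at most $\sqrt{\theta\,\mathbf E_\beta\,d(\hat x,\omega)}$. Taking expectations gives
$$W\ge1-\mu-\min\{\theta h_n(e),\sqrt{\theta e}\}.$$
The last term is at most $\varepsilon_n=\max\{\theta h_n(n^{-1/2}),\ \theta^{1/2}n^{-1/4}\}$, which tends to zero by dominated convergence. ∎
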